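\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PG}{\widetilde{\mathbb{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CG}{C_{\mathrm{G}}}
\newcommand{\CR}{C_{\mathrm{R}}}
\newcommand{\rR}{\rho_{\mathrm{R}}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\done}{\hfill$\blacksquare$}
\begin{document}
\title{On the Capacity with Noisy Side Information about Randomly Coded Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
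\maketitle

\begin{abstract}
We study a Gaussian channel with additive interference that the transmitter and the receiver observe non-causally through independent Gaussian noises. For white Gaussian interference, Peng and Rajan found the capacity and showed that an observation is worth the same at either terminal. We find the capacity when the interference is a word from a random Gaussian codebook of any rate $\rho>0$, with the same block length as the message. The formula holds for almost every sequence of codebooks, and the converse covers all encoders and decoders, including those tailored to the codebook. The Peng--Rajan formula is recovered for large $\rho$, while the equivalence of the terminals fails on an explicit interval of rates. We then determine the supremum, over all interference distributions with no limit on their power, of the capacity lost by moving an observation from the receiver to the transmitter. At least half of the capacity, less a quarter of a bit, always remains, and the fraction one half is best possible.
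\end{abstract}

\section{INTRODUCTION}
Let a block $\bX$ of $n$ symbols with power at most $P$ be sent over the channel
\begin{equation}
\bY=\bX+\bS+\bZ_0. \label{eq:chan}
\end{equation}
The transmitter sees $\bM_1=\bS+\bZ_1$ and the receiver sees $\bM_2=\bS+\bZ_2$, where the noises $\bZ_i\sim\mathcal N(0,N_i\bI_n)$ are independent. Write $\cc(x)=\frac12\log(1+x)$. For $\bS\sim\mathcal N(0,Q\bI_n)$, Peng and Rajan~\cite[Theorem~1]{PR} proved that the capacity is
\begin{equation}
\CG=\cc\Big(\frac{P}{\mu Q+N_0}\Big),\qquad \mu=\frac1{1+Q/N_1+Q/N_2}. \label{eq:PR}
\end{equation}
Since only $1/N_1+1/N_2$ enters, an observation can be moved from one terminal to the other at no cost.

In the application proposed in~\cite{PR}, two nodes overhear the transmission of a third. The interference is then a codeword, and its rate $\rho$ is a parameter that (\ref{eq:PR}) does not contain. Theorem~\ref{thm:main} gives the capacity as a function of $\rho$ when the interferer uses a random Gaussian codebook known to both terminals. Above an explicit value of $\rho$ the answer is (\ref{eq:PR}). If the transmitter can decode the interference, the answer is the interference-free capacity. The main case is that of a transmitter that cannot decode. There it is optimal either to ignore the codebook, or to amplify the observation so as to help the receiver use the codebook, while precoding against the amplified signal.

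The formula also settles a question about arbitrary interference: how much can be lost by placing an observation at the transmitter instead of the receiver? Theorem~\ref{thm:worst} gives the exact supremum of this loss for all $P,N_0,N_1,N_2$. It is approached by strong, randomly coded interference.

When the transmitter knows $\bS$ exactly, dirty paper coding (DPC)~\cite{GP,Costa} removes it. This remains true for non-Gaussian interference~\cite{CL,ESZ} and to second order~\cite{Scarlett}. Correlated Gaussian side information is treated in~\cite{Anzabi}. With a noisy observation of a codeword, however, the part of $\bS$ unknown to the transmitter is not Gaussian. For non-Gaussian noise there are general lower bounds~\cite{BYS}, and Cohen and Zamir~\cite{CZ} showed, using difference sets, that the loss of DPC can be large.

Mari\'c, Liu and Goldsmith~\cite{MLG} defined capacity against a random interfering codebook known to both terminals. They gave bounds for an encoder that knows the interfering message; see also~\cite{SES}. Peng and Rajan~\cite{PR2} used (\ref{eq:PR}) to derive achievable rates against a coded interferer. Without side information, the better of decoding the interference and treating it as noise is optimal when \emph{all} senders use random codes~\cite{MK,BET,BEK}. Those converses rely on the randomness of the desired user's code, which we do not assume. We know of no earlier determination of the capacity considered here.

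Our coding scheme combines known parts: the division of power between amplification and DPC in state amplification~\cite{KSC,BTS}, and nonunique decoding~\cite{BEK}. The new part is the converse. It regards the interfering codebook as a training sample. It shows that above a certain rate, a code that works on this sample would also work against white Gaussian interference. For this we use a change of measure from PAC-Bayesian learning theory~\cite{Catoni,XR}, and random subsampling in the spirit of Maurey's method~\cite{Pisier}. The bound is made tight by an auxiliary Gaussian variable, as in the genie and auxiliary receiver methods of~\cite{AV,GN}.

All observations in this paper are non-causal. Section~\ref{sec:model} states and proves the capacity theorem. Section~\ref{sec:gen} compares the two placements of an observation, first for coded and then for arbitrary interference. Section~\ref{sec:concl} concludes.

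\section{SYSTEM MODEL, CAPACITY and ACHIEVABILITY}\label{sec:model}
\subsection{Channel Model}
Logarithms are natural. The parameters $P,Q,N_0,N_1$ are positive and finite, and $0<N_2\le\infty$. If $N_2=\infty$, then $\bM_2$ and $\bZ_2$ are omitted throughout. The message $W$ is uniform on $\{1,\dots,K\}$ with $K=\lceil e^{nR}\rceil$, and $W,\bS,\bZ_0,\bZ_1,\bZ_2$ are independent.

A code consists of a Borel encoder $\bX=f(W,\bM_1)$, with $\|\bX\|^2\le nP$ always, and a Borel decoder that computes $\hat W$ from
\[
\bO=(\bY,\bM_2).
\]
Its decoding regions are denoted $\mathcal D_1,\dots,\mathcal D_K$. Given a law of $\bS$ for each $n$, the capacity is the supremum of the rates $R$ at which $\Pr(\hat W=W)\to1$ is possible.

\emph{Coded interference of rate $\rho>0$} is defined as follows. For each $n$, draw a codebook $\A=(\bS_1,\dots,\bS_L)$ of $L=\lceil e^{n\rho}\rceil$ independent $\mathcal N(0,Q\bI_n)$ vectors. The codebook is then fixed, and the code may depend on it in any way. The interference $\bS$ is a uniformly chosen word of $\A$.

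\subsection{Channel Capacity}
Put $C_0=\cc(P/N_0)$ and $\rho_1=\cc(Q/N_1)$. On the compact set
\[
\mathcal P=\{(\gamma,P')\in\mathbb R\times[0,\infty):\ P'+\gamma^2(Q+N_1)\le P\}
\]
define
\[
F(\gamma,P')=\cc\Big(\frac{Q}{N_2}+\frac{(1+\gamma)^2Q}{P'+N_0+\gamma^2N_1}\Big),\qquad
B(\gamma,P')=\cc\Big(\frac{P'}{N_0}\Big)+F(\gamma,P'),
\]
and let
\begin{equation}
J(\rho)=\max_{(\gamma,P')\in\mathcal P}\ \min\Big\{\cc\Big(\frac{P'}{N_0}\Big),\ B(\gamma,P')-\rho\Big\}. \label{eq:J}
\end{equation}

\begin{thm}\label{thm:main}
For almost every sequence of codebooks, the capacity of (\ref{eq:chan}) with coded interference of rate $\rho>0$ is
\begin{equation}
C=\begin{cases}C_0,&\rho<\rho_1,\\ \max\{\CG,\,J(\rho)\},&\rho\ge\rho_1.\end{cases} \label{eq:main}
\end{equation}
If $\rho\ne\rho_1$, the strong converse holds: at every rate above $C$, the probability of correct decoding tends to zero.
\end{thm}

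\emph{Remark:} Since $J(\rho)\to-\infty$, formula (\ref{eq:main}) reduces to (\ref{eq:PR}) for large $\rho$. In (\ref{eq:J}), $\gamma$ is the gain applied to the observation and $P'$ is the power left for the message. For example, take $P=Q=N_1=10$, $N_0=1$, $N_2=\infty$ and $\rho$ equal to one bit. Then $\CG\approx0.71$ bit, and $\gamma=0$ gives about $1.20$ bits. The capacity is about $1.31$ bits, attained near $\gamma=0.3$.

\emph{Proof:} We begin with a reduction used in both directions, and then prove the outer bound. Achievability is proved in Section~\ref{sec:ach}.

\emph{1) Averaging over the codebook.} Let $\pi_n(\A)$ be the supremum of the success probability over codes of rate $R$. Replacing one word of $\A$ changes $\pi_n$ by at most $1/L$. McDiarmid's inequality~\cite{McD} gives
\[
\Pr(|\pi_n-\E\pi_n|>\eta)\le2e^{-2L\eta^2}.
\]
By the Borel--Cantelli lemma, almost surely $\pi_n-\E\pi_n\to0$ for all rational $R$. As $\pi_n$ is nonincreasing in $R$, it suffices to study $\E\pi_n$.

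We use the strong converse for the Gaussian channel~\cite{PPV} in the following form.
\begin{quote}
(SC) Let $\Omega$ be independent of $W$, let $\bX'$ be a function of $(W,\Omega)$, and let $\bZ\sim\mathcal N(0,\tau\bI_n)$ be independent of $(W,\Omega)$. If $\hat W$ is a function of $(\bX'+\bZ,\Omega)$ and $R>\cc(P''/\tau)$, then $\Pr(\hat W=W,\ \|\bX'\|^2\le nP'')\to0$.
\end{quote}
This follows from the usual statement by conditioning on $\Omega$ and replacing the words of excessive norm by zero. With $\Omega=(\A,\bS,\bM_1,\bM_2)$ it gives $\E\pi_n\to0$ for $R>C_0$, which is the converse for $\rho<\rho_1$.

For the rest of this subsection assume
\begin{equation}
\rho\ge\rho_1,\qquad R>\max\{\CG,J(\rho)\}. \label{eq:assume}
\end{equation}
The success probability given $\bS=s$ is the mean of a $[0,1]$-valued function of $(s+\bZ_0,s+\bZ_1,s+\bZ_2)$. It is therefore Lipschitz in $s$, uniformly over codes. So we can choose for each $\A$ a code within $1/n$ of optimal, in a way that is constant on the cells of a countable Borel partition.

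Round each input coordinate toward zero to a multiple of $1/n$. This preserves the power constraint and moves $\bX$ by at most $n^{-1/2}$, so it changes the success probability by $O(n^{-1/2})$. The inputs now lie in a fixed finite set $\mathcal X$ with $\log|\mathcal X|=O(n\log n)$.

We run this $\A$-dependent code under two laws, both of which include the draw of $\A$. Under $\PP$, the interference is a uniform word of $\A$, so that $\E\pi_n=\PP(\hat W=W)+o(1)$. Under $\PG$, it is a fresh $\mathcal N(0,Q\bI_n)$ vector independent of $\A$. Under $\PG$ apply (SC) with $\Omega=(\A,\bM_1,\bM_2)$ and $\bZ=\bS-\E[\bS|\bM_1,\bM_2]+\bZ_0$, whose variance is $\mu Q+N_0$. Since $R>\CG$,
\begin{equation}
\PG(\hat W=W)\to0. \label{eq:fresh}
\end{equation}

\emph{2) Comparison of the two laws.} Let $\bT\in\mathbb R^n$ be an auxiliary vector, which is not given to either terminal. Suppose that under both laws, given $\A$, $W$ and $(\bS,\bM_1,\bX)=(s,m,x)$, the pair $(\bT,\bO)$ has a density of the form
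\begin{equation}
p(t|m,x)\,p(o|s,m,x,t). \label{eq:factor}
\end{equation}
Let $p(m|s)$ be the density of $\bM_1$ given $\bS$. Fix positive probability densities $q_1(m)$, $q_2(m|s,t)$, $q_3(t,o)$ and positive numbers $k_1,k_2,k_3$, none depending on $\A$. Define the events
\begin{align*}
E_1&=\{p(\bM_1|\bS)\le k_1q_1(\bM_1)\},\\
E_2&=\{p(\bM_1|\bS)\,p(\bT|\bM_1,\bX)\le k_2q_2(\bM_1|\bS,\bT)\},\\
E_3&=\{p(\bO|\bS,\bM_1,\bX,\bT)\le k_3q_3(\bT,\bO)\}.
\end{align*}

\begin{lem}\label{lem:transfer}
(a) For every fixed Borel event $E$ determined by $(\bS,\bM_1,\bX)$,
\[
\PP(E\cap E_1)\le2\PG(E)+\frac{k_1\log|\mathcal X|}{L}.
\]
(b) The success probabilities satisfy
\[
\PP(\hat W=W,\,E_1\cap E_2\cap E_3)\le4\PG(\hat W=W)+\frac{4k_1\log|\mathcal X|}{L}+\frac{4k_2k_3\log K}{KL}.
\]
\end{lem}

\emph{Proof of Lemma~\ref{lem:transfer}:} Let $\Theta$ be a random element with conditional law $\Pi_\A$ given $\A$. Let $\Pi_0$ be a fixed law and $\psi(\vartheta,s)$ a fixed measurable function with values in $[0,1]$. Let $\tilde\bS\sim\mathcal N(0,Q\bI_n)$ be independent of $(\A,\Theta)$. Then
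\begin{equation}
\E\sum_{i=1}^L\psi(\Theta,\bS_i)\le2L\,\E\psi(\Theta,\tilde\bS)+\E D(\Pi_\A\|\Pi_0). \label{eq:DV}
\end{equation}
Indeed, $e^\psi\le1+2\psi$, so for each fixed $\vartheta$ the exponential of $\sum_i\psi(\vartheta,\bS_i)-2L\E\psi(\vartheta,\tilde\bS)$ has mean at most one. Now apply the Donsker--Varadhan inequality to the law of $(\A,\Theta)$, using the product of the law of $\A$ and $\Pi_0$ as reference.

For (a), fix $w$ and $m$. Take $\Theta=f(w,m)$, let $\Pi_0$ be uniform on $\mathcal X$, and put
\[
\psi(x,s)=\frac{p(m|s)}{k_1q_1(m)}1_{E\cap E_1}(s,m,x).
\]
Multiply (\ref{eq:DV}) by $k_1q_1(m)/L$, integrate over $m$, and average over $w$.

For (b), fix $w$ and $t$, and write $z=(m,x)$. The functions
\[
g_1(z,s)=\frac{p(m|s)}{k_1q_1(m)}1_{E_1\cap E_2},\qquad
g_2(z,o,s)=\frac{p(o|s,m,x,t)}{k_3q_3(t,o)}1_{E_3}
\]
take values in $[0,1]$ and do not depend on the code. The code enters through two measures, on $z$ and on $o$ respectively:
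\[
\nu_1(dm,x)=\frac{k_1}{k_2}q_1(m)p(t|m,x)1\{x=f(w,m)\}\,dm,\qquad
\nu_2(do)=k_3q_3(t,o)1\{o\in\mathcal D_w\}\,do.
\]
The definition of $E_2$ gives $\int g_1\,d\nu_1\le\int q_2(m|s,t)\,dm=1$. Also $\int g_2\,d\nu_2\le1$. Put $\Psi_{w,t}(s)=\iint g_1g_2\,d\nu_1d\nu_2$. By (\ref{eq:factor}), under either law,
\begin{equation}
k_2\int\Psi_{w,t}(s)\,dt=\Pr(\hat W=w,\,E_1\cap E_2\cap E_3\mid\A,\ W=w,\ \bS=s). \label{eq:Psi}
\end{equation}

Define $\bar\nu_1$ and $\bar\nu_2$ by replacing the indicators in $\nu_1$ and $\nu_2$ with $1/|\mathcal X|$ and $1/K$. These measures do not depend on $\A$. Write $|\nu|$ for total mass, and $\langle\cdot\rangle$ for the operation $\frac1K\sum_w\int(\cdot)\,dt$. Since the $\mathcal D_w$ partition the output space,
\begin{equation}
\langle|\nu_1|\rangle=\langle|\bar\nu_1|\rangle=\frac{k_1}{k_2},\qquad
\langle|\nu_2|\rangle=\langle|\bar\nu_2|\rangle=\frac{k_3}{K}. \label{eq:mass}
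\end{equation}
In particular, $\bar\nu_1,\bar\nu_2$ are finite for almost every $t$, and hence so are $\nu_1,\nu_2$.

Given $\A$, let $\Theta=(\Theta_1,\Theta_2)$ be independent Poisson processes with intensities $\nu_1,\nu_2$. They are random samples of the encoder and of the decoding region. Let $\Pi_0$ be the corresponding law for $\bar\nu_1,\bar\nu_2$. The divergence between Poisson processes with finite intensities $\nu\ll\bar\nu$ is $\int\log(d\nu/d\bar\nu)\,d\nu-|\nu|+|\bar\nu|$. Thus (\ref{eq:mass}) gives
\begin{equation}
\langle D(\Pi_\A\|\Pi_0)\rangle=\frac{k_1}{k_2}\log|\mathcal X|+\frac{k_3}{K}\log K. \label{eq:KL}
\end{equation}

Fix $\A$ and $s$ for the moment, and set
\[
G(z)=\sum_{o\in\Theta_2}g_2(z,o,s),\qquad H=\sum_{z\in\Theta_1}g_1(z,s)G(z).
\]
Then $\E H=\Psi_{w,t}(s)$. The Poisson second moment formula, the bounds on $g_1,g_2$ and their integrals, and the Cauchy--Schwarz inequality give
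\begin{align*}
\E G(z)^2&=\int g_2^2\,d\nu_2+\Big(\int g_2\,d\nu_2\Big)^2\le2\int g_2\,d\nu_2,\\
\E[H^2|\Theta_2]&=\int g_1^2G^2\,d\nu_1+\Big(\int g_1G\,d\nu_1\Big)^2\le2\int g_1G^2\,d\nu_1.
\end{align*}
Hence $\E H^2\le4\Psi_{w,t}(s)$. Take $\psi(\Theta,s)=\min\{H/2,1\}$, a function that depends on the code only through $\Theta$. From $H/2-H^2/16\le\psi\le H/2$ we obtain, for every $s$,
\[
\tfrac14\Psi_{w,t}(s)\le\E[\psi(\Theta,s)|\A]\le\tfrac12\Psi_{w,t}(s).
\]
Substitution in (\ref{eq:DV}) yields
\[
\frac1L\E\sum_i\Psi_{w,t}(\bS_i)\le4\E\Psi_{w,t}(\tilde\bS)+\frac4L\E D(\Pi_\A\|\Pi_0).
\]
Apply $k_2\langle\cdot\rangle$ and use (\ref{eq:Psi}) and (\ref{eq:KL}). \done

\emph{3) Choice of the auxiliary variable.} To $\theta=(\gamma,P')\in\mathcal P$ associate the following \emph{scalar model}. The variables $S,X',Z_0,Z_1,Z_2,Z_3$ are independent centered Gaussians with variances $Q,P',N_0,N_1,N_2,1$, and
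\[
M_i=S+Z_i,\qquad X=X'+\gamma M_1,\qquad Y=X+S+Z_0,\qquad O=(Y,M_2).
\]
Write $V=X'+Z_0$ and $v=P'+N_0$. Since $Y=(1+\gamma)S+V+\gamma Z_1$,
\begin{equation}
I(S;O)=F(\theta),\qquad I(S,M_1,X;O)=B(\theta)+\cc(\gamma^2N_1/v). \label{eq:scalar}
\end{equation}
The purpose of the auxiliary variable is to remove the last term.

\begin{lem}\label{lem:genie}
Let $\theta=(\gamma,P')\in\mathcal P$ and $\cc(P'/N_0)\ge R>J(\rho)$. There are $a,b\in\mathbb R$ and $\sigma>0$ such that $T=aV+bM_1+\sigma Z_3$ satisfies
\[
\Lambda:=I(S,M_1,X;T,O)-I(M_1;T|S)<R+\rho.
\]
\end{lem}

\emph{Proof of Lemma~\ref{lem:genie}:} By (\ref{eq:J}), every $(\gamma_*,P_*)\in\mathcal P$ with $P_*\ge P'$ has $B(\gamma_*,P_*)<R+\rho$. We compare $\Lambda$ with one of these values.

\emph{Case $\gamma\le0$.} Take $T=Z_3$. We have $v+\gamma^2N_1\le P+N_0-\gamma^2Q$ and $(1+\gamma)^2\le1+\gamma^2$. So (\ref{eq:scalar}) gives
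\[
N_0e^{2\Lambda}=\Big(1+\frac Q{N_2}\Big)(v+\gamma^2N_1)+(1+\gamma)^2Q
\le\Big(1+\frac Q{N_2}\Big)(P+N_0)+Q=N_0e^{2B(0,P)}.
\]

\emph{Case $0<\gamma<v/N_1$.} Put $u=\gamma N_1/v\in(0,1)$ and take
\[
a=1-u,\qquad b=1+\gamma,\qquad \sigma^2=(1-u)(1+\gamma u)\,v/\gamma.
\]
Then $T-Y=-uV+Z_1+\sigma Z_3$. Using $N_1=uv/\gamma$, we find
\begin{align*}
\Var(T-Y)&=(1+\gamma u)\,v/\gamma=\sigma^2/(1-u),\\
\Var(T|S,M_1)&=(1-u)(1+\gamma)\,v/\gamma,\\
\Var(T|S)&=(1+\gamma u)(1+\gamma)\,v/\gamma.
\end{align*}
The variables $(S,M_1,X,O)$ determine $V$, so
\[
I(S,M_1,X;T|O)\le h(T-Y)-h(\sigma Z_3)=\frac12\log\frac1{1-u},\qquad
I(M_1;T|S)=\frac12\log\frac{1+\gamma u}{1-u}.
\]
As $\gamma u=\gamma^2N_1/v$, the chain rule and (\ref{eq:scalar}) give $\Lambda\le B(\gamma,P')$.

\emph{Case $\gamma\ge v/N_1$.} Take $T=M_1+\sigma Z_3$. Then $\Lambda=I(S;T)+h(O|T)-h(Z_0,Z_2)$. As $\sigma\to0$, this tends to
\[
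h(M_1,M_2,S+V)-h(Z_0,Z_1,Z_2)=\cc\Big(\frac{P'}{N_0}\Big)+\cc\Big(\frac Q{N_1}+\frac Q{N_2}+\frac Qv\Big)=B\Big(\frac v{N_1},P'\Big).
\]
The point $(v/N_1,P')$ belongs to $\mathcal P$, so a small $\sigma$ suffices. \done

\emph{4) Completion of the outer bound.} Let $q_1$ be the $\mathcal N(0,(Q+N_1)\bI_n)$ density and let $k_1=L/n^2$. Then $k_1\log|\mathcal X|/L\to0$. Under $\PP$ the pair $(\bS,\bM_1)$ has i.i.d.\ Gaussian coordinates, because $\A$ is averaged over. Thus $\log[p(\bM_1|\bS)/q_1(\bM_1)]$ is a sum of $n$ i.i.d.\ terms with mean $\rho_1$ and finite positive variance. By the central limit theorem,
\begin{equation}
\PP(E_1^c)\to0\ \text{ if }\rho>\rho_1,\qquad \PP(E_1^c)\to\tfrac12\ \text{ if }\rho=\rho_1. \label{eq:E1}
\end{equation}

Adjoin an independent $\bZ_3\sim\mathcal N(0,\bI_n)$. Let $\hat\Gamma$ be $1/n$ times the Gram matrix of $(\bS,\bM_1,\bX,\bZ_0,\bZ_2,\bZ_3)$. Let $\Gamma_\theta$ be the covariance matrix of the corresponding variables in the scalar model. We claim that for every $\delta>0$,
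\begin{equation}
\PP\Big(E_1,\ \min_{\theta\in\mathcal P}\|\hat\Gamma-\Gamma_\theta\|>\delta\Big)\to0. \label{eq:gram}
\end{equation}
To see this, put
\[
\hat\gamma=\frac{\bX^{\mathsf T}\bM_1}{\|\bM_1\|\sqrt{n(Q+N_1)}},\qquad \hat P'=\frac{\|\bX\|^2}{n}-\hat\gamma^2(Q+N_1).
\]
Then $\hat\theta=(\hat\gamma,\hat P')\in\mathcal P$. The vectors $\bZ_0,\bZ_2,\bZ_3$ are independent of $(\bS,\bM_1,\bX)$. By the law of large numbers, every entry of $\hat\Gamma-\Gamma_{\hat\theta}$ tends to zero in probability, except possibly the entry for $\bX^{\mathsf T}\bS$. For that entry let $\kappa=Q/(Q+N_1)$ and, for $\eta>0$,
\[
E=\{|\bX^{\mathsf T}(\bS-\kappa\bM_1)|>n\eta\}.
\]
Under $\PG$ the vector $\bS-\kappa\bM_1$ is independent of $\bX$, so $\PG(E)\le PQ/(n\eta^2)$. Lemma~\ref{lem:transfer}(a) gives $\PP(E\cap E_1)\to0$, which proves (\ref{eq:gram}).

Next we show that each $\Gamma_\theta$ has an open neighborhood $\mathcal U_\theta$, not depending on $n$, such that
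\begin{equation}
\PP(\hat W=W,\ E_1,\ \hat\Gamma\in\mathcal U_\theta)\to0. \label{eq:local}
\end{equation}
If $\cc(P'/N_0)<R$, choose $P''>P'$ with $\cc(P''/N_0)<R$, and define $\mathcal U_\theta$ by the condition $\|\bX-\gamma\bM_1\|^2<nP''$. Then (\ref{eq:local}) follows from (SC) with $\Omega=(\A,\bS,\bM_1,\bM_2)$, $\bX'=\bX-\gamma\bM_1$ and $\bZ=\bZ_0$.

Otherwise take $a,b,\sigma$ from Lemma~\ref{lem:genie}, choose $\epsilon>0$ with $\Lambda+2\epsilon<R+\rho$, and put
\[
\bT=a(\bX-\gamma\bM_1+\bZ_0)+b\bM_1+\sigma\bZ_3.
\]
Since $\sigma>0$, (\ref{eq:factor}) holds with nondegenerate Gaussian product densities. Let $q_2$ and $q_3$ be the $n$-fold products of the scalar-model densities of $M_1$ given $(S,T)$ and of $(T,O)$. In terms of scalar-model entropies, set
\begin{align*}
\tfrac1n\log k_2&=h(M_1|S,T)-h(M_1|S)-h(T|M_1,X)+\epsilon,\\
\tfrac1n\log k_3&=h(T,O)-h(O|S,M_1,X,T)+\epsilon.
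\end{align*}
For each density in $E_2$ and $E_3$, its logarithm divided by $n$ is a fixed affine function of $\hat\Gamma$. The value of this function at $\Gamma_\theta$ is minus the corresponding entropy. Hence $E_2\cap E_3$ holds whenever $\hat\Gamma$ lies in a small enough neighborhood $\mathcal U_\theta$ of $\Gamma_\theta$. Moreover $h(T|M_1,X)=h(T|S,M_1,X)$, so $k_2k_3=e^{n(\Lambda+2\epsilon)}$. In view of (\ref{eq:fresh}), all three terms in Lemma~\ref{lem:transfer}(b) tend to zero. This proves (\ref{eq:local}).

Finitely many $\mathcal U_\theta$ cover the compact set $\{\Gamma_\theta:\theta\in\mathcal P\}$, and therefore cover a $\delta$-neighborhood of it. By (\ref{eq:gram}) and (\ref{eq:local}),
\[
\E\pi_n\le\PP(E_1^c)+o(1).
\]
With (\ref{eq:E1}), this shows that no rate satisfying (\ref{eq:assume}) is achievable, and that the success probability vanishes if $\rho>\rho_1$.

\subsection{Achievability of Capacity}\label{sec:ach}
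By Step 1, it is enough to make the error probability vanish on average over $\A$. Under this average, $\bS\sim\mathcal N(0,Q\bI_n)$. So the codes of~\cite{PR}, which ignore $\A$, achieve every rate below $\CG$. If $\rho<\rho_1$, the random coding theorem lets the transmitter recover $\bS$ from $\bM_1$ with vanishing error probability. Costa's codes~\cite{Costa} then achieve every rate below $C_0$.

It remains to treat $0<R<J(\rho)$. By continuity there is $\theta=(\gamma,P')$ with
\[
P'+\gamma^2(Q+N_1)<P,\qquad R<\cc(P'/N_0),\qquad R+\rho<B(\theta).
\]
In its scalar model put $\alpha=P'/v$ and $U=X'+\alpha\gamma M_1$. The difference $U-\alpha(Y-S)=X'-\alpha V$ has variance $P'N_0/v$ and is independent of $(S,O)$. Hence, with $I_U=I(U;S,O)$,
\[
I_U-I(U;M_1)=h(U|M_1)-h(U|S,O)=\cc(P'/N_0).
\]
We may therefore fix $\tilde R>I(U;M_1)$ and $\epsilon>0$ with
\begin{equation}
R+\tilde R<I_U-\epsilon,\qquad R+\tilde R+\rho<I_U+F(\theta)-2\epsilon. \label{eq:rates}
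\end{equation}

\emph{Random codebook generation:} For each message, draw a bin of $\lceil e^{n\tilde R}\rceil$ independent $\mathcal N(0,\Var(U)\bI_n)$ words, independently of $\A$ and of the other bins.

\emph{Encoding:} In bin $W$, find the first word $\bU$ for which the normalized Gram matrix of $(\bU,\bM_1)$ is within $\delta$ of the covariance matrix of $(U,M_1)$. Send $\bX=\bU+(1-\alpha)\gamma\bM_1$, or zero if there is no such word. For small $\delta$ the power constraint holds.

\emph{Decoding:} Let $\imath$ denote information densities of the $n$-fold scalar model. Say that a pair $(\mathbf u,\bS_i)$ passes if
\[
\imath(\mathbf u;\bS_i,\bO)\ge n(I_U-\epsilon)\quad\text{and}\quad\imath(\bS_i;\bO)\ge n(F(\theta)-\epsilon).
\]
Output the index of a bin that contains the first member of a passing pair, if there is exactly one such bin. Otherwise output $1$.

\emph{Proof of achievability:} Since $\tilde R>I(U;M_1)$, the covering lemma (see~\cite{Verdu} for general alphabets) shows that the encoder finds a word with probability tending to one. The encoder does not use $\A$, so $\bS-\kappa\bM_1$, $\bZ_0$ and $\bZ_2$ are Gaussian vectors independent of $(\bU,\bM_1)$. With probability tending to one, the normalized Gram matrix of $(\bU,\bS,\bY,\bM_2)$ is thus within $O(\delta)$ of its scalar-model value. For small $\delta$ the true pair then passes.

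A word from a wrong bin is independent of $(\A,\bS,\bO)$. Given these, Markov's inequality shows that it meets the first threshold with any specified $\bS_i$ with probability at most $e^{-n(I_U-\epsilon)}$. An unused word $\bS_i$ is independent of $\bO$, so it meets the second threshold with probability at most $e^{-n(F(\theta)-\epsilon)}$. The probability that a wrong bin yields a passing pair is therefore at most
\[
K\lceil e^{n\tilde R}\rceil e^{-n(I_U-\epsilon)}\big(1+Le^{-n(F(\theta)-\epsilon)}\big),
\]
which vanishes by (\ref{eq:rates}). This completes the proof of Theorem~\ref{thm:main}. \done

\section{SPECIALIZATION AND GENERALIZATION}\label{sec:gen}
We continue to write $C$ for the capacity with $\bM_1$ at the transmitter and $\bM_2$ at the receiver. Let $\CR$ be the capacity when the receiver has both observations and the transmitter has none. For white Gaussian interference, $C=\CR$ by~\cite{PR}. Define $N$ by $1/N=1/N_1+1/N_2$.

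\subsection{Observations at the Receiver Only}
Put
\[
\rho_2=\cc\Big(\frac Q{N_2}+\frac Q{P+N_0}\Big),\qquad
\rR=\cc\Big(\frac QN+\frac Q{P+N_0}\Big),\qquad
\rho_3=\cc\Big(\frac QN+\frac Q{N_0}\Big).
\]
Then $\max\{\rho_1,\rho_2\}<\rR<\rho_3$, and direct calculation gives $C_0+\rR=\CG+\rho_3$.

\begin{cor}\label{cor:window}
For coded interference of rate $\rho>0$ and almost every sequence of codebooks,
\begin{equation}
\CR=\max\big\{\CG,\ \min\{C_0,\,C_0+\rR-\rho\}\big\}. \label{eq:CR}
\end{equation}
If $\rho<\rho_1$ or $\rho\le\rho_2$, then $C=\CR=C_0$. If $\rho\ge\rho_3$, then $C=\CR=\CG$. For all other $\rho$, we have $C<\CR$.
\end{cor}

\emph{Proof:} The Cauchy--Schwarz inequality gives $(1+\gamma)^2\le(v+\gamma^2N_1)(1/v+1/N_1)$. Hence
\begin{equation}
B(\gamma,P')\le\frac12\log\frac{v(1+Q/N)+Q}{N_0}\le C_0+\rR, \label{eq:BR}
\end{equation}
and the last inequality is strict if $P'<P$.

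A receiver holding both observations can reduce them to the sufficient statistic $(N/N_1)\bM_1+(N/N_2)\bM_2$, whose noise variance is $N$. The rate $\CG$ is achievable by~\cite{PR}. The other rate in (\ref{eq:CR}) is achieved by the scheme of Section~\ref{sec:ach} with $\gamma=0$ and $P'\uparrow P$. In that case one word per bin suffices, and the encoder needs no observation. For the converse, give the transmitter a new independent observation with noise variance $N'$. Apply Theorem~\ref{thm:main} and (\ref{eq:BR}) with $(N',N)$ in place of $(N_1,N_2)$, and let $N'\to\infty$ through the integers. This proves (\ref{eq:CR}).

The two cases of equality follow from (\ref{eq:main}), (\ref{eq:CR}), (\ref{eq:BR}) and $B(0,P)=C_0+\rho_2$. In the remaining case $\rho\ge\rho_1$ and $\rho_2<\rho<\rho_3$, so $\CR=\min\{C_0,C_0+\rR-\rho\}>\CG$. By (\ref{eq:BR}), every point with $P'<P$ gives a value below $\CR$ in (\ref{eq:J}). The only other point is $(0,P)$, which gives $C_0+\rho_2-\rho<\CR$. \done

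In the example following Theorem~\ref{thm:main}, $\CR$ is $1.5$ bits.

\subsection{Arbitrary Interference}
Now let $\bS$ have any law on $\mathbb R^n$, known to the code designer, for each $n$. No stationarity or power bound is assumed. The noises $\bZ_i$ remain Gaussian. Define
\[
\frac1{\bar N}=\frac1{P+N_0}+\frac1{N_2},\qquad
\Delta_1=C_0-\cc\Big(\frac P{N_0+N}\Big),\qquad
\Delta_2=\cc\Big(\frac{\bar N}{N_1}\Big).
\]

\begin{thm}\label{thm:worst}
For fixed $P,N_0,N_1,N_2$, the supremum over all sequences of interference laws satisfies
\begin{equation}
\sup\,(\CR-C)=\min\{\Delta_1,\Delta_2\}. \label{eq:worst}
\end{equation}
Moreover, for all parameters and all interference laws,
\begin{equation}
C\ge\tfrac12\CR-\tfrac14\log2. \label{eq:half}
\end{equation}
No bound $C\ge\lambda\CR-\beta$ with absolute constants $\lambda>\frac12$ and $\beta<\infty$ holds in this generality.
\end{thm}

\emph{Proof:} \emph{1) The loss is at most $\Delta_1$.} Since $\CR\le C_0$, it suffices to show that
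\begin{equation}
C\ge\cc(P/\tau),\qquad\tau=N_0+N. \label{eq:universal}
\end{equation}
This is the inflated lattice argument of~\cite{ESZ} (see also~\cite{BYS}), which we give with Poisson codebooks. The receiver forms
\[
\bY'=\bY-\frac N{N_2}\bM_2=\bX+\frac N{N_1}\bM_1+\bZ',\qquad
\bZ'=\bZ_0-\frac N{N_1}\bZ_1-\frac N{N_2}\bZ_2\sim\mathcal N(0,\tau\bI_n).
\]
Assign to each message an independent homogeneous Poisson process in $\mathbb R^n$, with an average of $n$ points per ball of radius $\sqrt{nP}$. Let $\alpha=P/(P+\tau)$. The encoder picks uniformly a point $\bU$ of process $W$ within distance $\sqrt{nP}$ of $\alpha(N/N_1)\bM_1$, and sends $\bX=\bU-\alpha(N/N_1)\bM_1$. With probability $e^{-n}$ there is no such point, and it sends zero.

When a point exists, $\bX$ is uniform on the ball and independent of $\bZ'$. Hence
\[
\tfrac1n\|\alpha\bY'-\bU\|^2=\tfrac1n\|\alpha\bZ'-(1-\alpha)\bX\|^2\to(1-\alpha)P
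\]
in probability. The decoder looks for a point within squared distance $nP(1-\alpha+\epsilon)$ of $\alpha\bY'$. The expected number of such points in the wrong processes is at most $Kn(1-\alpha+\epsilon)^{n/2}$. This vanishes if $R<\cc(P/\tau)$ and $\epsilon$ is small. Fixing a good realization of the randomness proves (\ref{eq:universal}).

\emph{2) The loss is at most $\Delta_2$.} Take reliable codes of rate $R>\Delta_2$ for the receiver-only placement, with decoder $\varphi(\bM_1,\bO)$. If there are none, there is nothing to prove. Put $\hat\bS=\frac{\bar N}{P+N_0}\bY+\frac{\bar N}{N_2}\bM_2$. Then
\[
\bM_1-\hat\bS=\bZ_1-\frac{\bar N}{P+N_0}(\bX+\bZ_0)-\frac{\bar N}{N_2}\bZ_2.
\]
Here $\bX$ depends only on $W$, so $\frac1n\|\bM_1-\hat\bS\|^2\le N_1+\bar N+o(1)$ with probability tending to one. Let $q(\cdot|\bO)$ be the $\mathcal N(\hat\bS,(N_1+\bar N)\bI_n)$ density. For each $\epsilon>0$, the event
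\[
E=\{p(\bM_1|\bS)\le e^{n(\Delta_2+\epsilon)}q(\bM_1|\bO)\}
\]
then has probability tending to one.

Let $\mathcal L(\bO)$ be the list of those $w$ for which the set $\{m:\varphi(m,\bO)=w\}$ has $q(\cdot|\bO)$-measure at least $e^{-n(\Delta_2+2\epsilon)}$. The list has at most $e^{n(\Delta_2+2\epsilon)}$ members. Given $(W,\bS,\bO)$, the density of $\bM_1$ is $p(\cdot|\bS)$. Therefore
\[
\Pr\big(\varphi(\bM_1,\bO)=W,\ E,\ W\notin\mathcal L(\bO)\big)\le e^{-n\epsilon},
\]
and $W\in\mathcal L(\bO)$ with probability tending to one.

Form a new code from $\lceil e^{n(R-\Delta_2-3\epsilon)}\rceil$ independent uniform draws of the old messages. The probability that some draw other than the transmitted one lies in $\mathcal L(\bO)$ is at most $e^{-n\epsilon}$. This gives reliable codes that use $\bM_1$ at neither terminal. Hence $C\ge\CR-\Delta_2$.

\emph{3) Tightness.} Use coded interference with $\rho=\rR$, and fix a sequence of codebooks for which Theorem~\ref{thm:main} and Corollary~\ref{cor:window} hold. Then $\CR=C_0$ and $C=\max\{\CG,J(\rR)\}$. Let $Q\to\infty$. Since $\mu Q\to N$, we have $\CG\to C_0-\Delta_1$. On $\mathcal P$ we have $|\gamma|\le\sqrt{P/Q}$, so
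\[
N_0e^{2B(\gamma,P')}\le(P+N_0)\Big(1+\frac Q{N_2}\Big)+(\sqrt Q+\sqrt P)^2=(P+N_0)\frac Q{\bar N}\,(1+o(1)).
\]
Also $e^{2\rR}=1+Q/N_1+Q/\bar N$. It follows that $\limsup J(\rR)\le C_0-\Delta_2$. Thus $\liminf(\CR-C)\ge\min\{\Delta_1,\Delta_2\}$, which proves (\ref{eq:worst}).

\emph{4) The fraction one half.} If $N_1\le N_0$, then $\Delta_1\le\cc(N/N_0)\le\frac12\log2$. If $N_1>N_0$, then by (\ref{eq:universal}),
\[
\Delta_2\le\cc\Big(\frac{P+N_0}{N_1}\Big)=\cc\Big(\frac P{N_0+N_1}\Big)+\cc\Big(\frac{N_0}{N_1}\Big)\le C+\tfrac12\log2.
\]
In both cases (\ref{eq:worst}) gives $\CR\le2C+\frac12\log2$, which is (\ref{eq:half}).

Finally take $N_0=1$, $N_1=\sqrt P$, $N_2=\infty$, and let $P\to\infty$. Both $\Delta_1$ and $\Delta_2$ equal $\frac14\log P+o(1)$. With $Q$ large enough for each $P$, the interference of Step 3 has $\CR=\frac12\log(1+P)$ and $C=\frac14\log P+O(1)$. This rules out every $\lambda>\frac12$. \done

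\emph{Remark:} Theorem~\ref{thm:worst} is one-sided. It does not bound $C-\CR$ for general interference.

\subsection{Multiple Independent Observations}
Suppose each terminal has several observations of $\bS$ in independent white Gaussian noises. Each can average its observations with weights proportional to the inverse noise variances, as in~\cite{PR}. The differences between the observations and their average are functions of the noises alone, and are uncorrelated with the noise in the average. Whatever the law of $\bS$, they are therefore independent of $\bS$, $\bZ_0$ and both averages. They act only as local randomness, which cannot improve the best average error probability. All of the results above thus remain valid with $1/N_1$ and $1/N_2$ equal to the sums of the inverse noise variances at the two terminals.

\section{CONCLUSION}\label{sec:concl}
We determined the capacity with noisy non-causal side information when the interference comes from a random Gaussian codebook of any positive rate. An observation is equally useful at the two terminals when this rate is low enough or high enough, and strictly more useful at the receiver in between. Over all interference laws, strong coded interference approaches the largest possible advantage of the receiver. Causal observations, and the worst case under a fixed bound on the interference power, are not settled here.

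\end{document}
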